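\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\opt}{\Phi^{\mathrm{opt}}}
\newcommand{\pub}{\Phi^{\mathrm{pub}}}
\newcommand{\hid}{\Phi^{\mathrm{sec}}}

\begin{document}
\title{The price of anarchy of strategic arrivals to a queueing system with scheduled customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much of the loss from selfish arrival timing can be removed by an appointment schedule. A single server, open on $[0,T]$, serves $M\ge2$ scheduled customers with non-preemptive priority and a Poisson number of walk-in customers with mean $\lambda$, who time their arrivals to minimise their own expected wait. Service times are i.i.d., with a continuous distribution and a finite mean. The cost is total waiting time plus a multiple of idle time. We compare the equilibrium cost under the best schedule with the cost of a planner who also dictates the walk-in arrival distribution. If $\lambda\ge M$, the ratio is at most $\max\{2\lambda/M,K\}$ for every horizon and every such service distribution, where $K$ depends only on the weight of idle time. For every sufficiently large value of $\lambda/M$, the worst-case ratio is exactly $2\lambda/M$. If idle time has positive weight and service times have finite variance, the bound holds for all $\lambda$ and $M$, with $K$ depending also on the distribution. For exponential service and waiting costs only, the ratio is at most $\max\{2\lambda/M,\,1+(M-1)/(2\lambda),\,K\}$, and it tends to the middle term as $T\to\infty$. In this case a random schedule that is hidden from walk-in customers removes the middle term.
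\end{abstract}

\section{Introduction}\label{s:intro}

Many services accept both booked and walk-in customers. The provider fixes the arrival times of the first group and has no say over the second. It nevertheless has some influence, because appointments have priority, and their timing determines when it is attractive to walk in. Where prices cannot be used, the appointment book may be the only instrument for managing congestion.

This influence can work in either direction. A clinic that books several patients at closing time discourages late walk-ins, who risk being overtaken. On the other hand, a published appointment tells walk-in patients when the doctor is most likely to be free, namely just before it. That is also when they do the most harm.

Karunarathne, Koopmans and Wang~\cite{KKW} introduced a model of this interaction, computed its equilibria, and searched numerically for good schedules. Their comparisons are between schedules, which leaves open how good the best schedule is. We measure it against a planner who chooses both the schedule and the arrival distribution of the walk-in customers, and we call the ratio of the two costs the \emph{price of anarchy}. Let $M\ge2$ be the number of appointments and $\lambda$ the mean number of walk-in customers. Service times are i.i.d., with a continuous distribution and a finite mean. The following upper bounds hold for every length of the session, with or without early arrivals.
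\begin{itemize}
\item If $\lambda\ge M$, the price of anarchy is at most $\max\{2\lambda/M,K\}$, where $K$ depends only on the weight of idle time in the cost. For every sufficiently large value of $\lambda/M$, its worst-case value is exactly $2\lambda/M$, whatever the service distribution (Theorem~\ref{t:main}).
\item If idle time has positive weight and the variance is finite, the same bound holds for all $\lambda$ and $M$, with $K$ depending also on the distribution (Theorem~\ref{t:idle}). Booking a fixed share of the customers then achieves the planner's cost up to a constant factor at every load.
\item If service is exponential and only waiting counts, a small number of walk-in customers can also cause a large relative loss. The bound acquires the term $1+(M-1)/(2\lambda)$, which no published schedule can beat in light traffic. This term disappears if the provider occasionally moves the appointments forward without telling the walk-in customers (Theorem~\ref{t:exp}).
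\end{itemize}
The constants $K$ are not optimised, and we do not identify the exact worst case when $\lambda$ and $M$ are comparable.

There are three difficulties. First, the equilibrium has no closed form. We bound its waiting time by the largest expected wait under any other arrival distribution. Second, the planner's optimum is unknown. We bound it from below in terms of its expected idle time and build a schedule from that one number. Third, the worst-case constant is exact only if all stochastic effects can be charged to the planner's own cost. We express these effects through a single function, whose scaling does not depend on the service distribution.

Section~\ref{s:lit} discusses earlier work. Section~\ref{s:model} gives the model and the theorems, and Section~\ref{s:nash} the properties of equilibria that we need. Section~\ref{s:general} treats general service times, and Section~\ref{s:light} compares published and secret schedules. Section~\ref{s:concl} concludes. Two auxiliary proofs are in the appendices.

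\section{Related Literature}\label{s:lit}

\subsection{Appointment systems with walk-in customers}

Wang, Liu and Wan~\cite{WLW} optimise appointments against an exogenous walk-in process. Liu, van Jaarsveld, Wang and Xiao~\cite{LJWX} and Tun\c{c}alp, G\"une\c{s} and \"Ormeci~\cite{TGO} let patients choose between booking and walking in. The choice of arrival time in the presence of appointments was introduced in~\cite{KKW}, for exponential service and deterministic schedules.

For a system without walk-in customers, Armony, Atar and Honnappa~\cite{AAH} prove that constant spacing followed by a block at closing time is asymptotically optimal for a large overloaded population. Our schedules in Section~\ref{s:general} have this form, with a window for walk-in customers before the block. Our lower bound on the planner's cost uses convexity and averaging over shifts, a device familiar from Hajek's proof that regular arrivals minimise delay~\cite{Hajek}.

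\subsection{Strategic arrivals and partial control}

Glazer and Hassin~\cite{GH} introduced the arrival-time game. Hassin and Kleiner~\cite{HK} studied it without early arrivals and compared it with the socially optimal arrival distribution. Jain, Juneja and Shimkin~\cite{JJS} obtained a price of anarchy of $2$ in a fluid model with both waiting and tardiness costs. Haviv and Ravner~\cite{HR} survey the field. Fosgerau~\cite{Fos} showed that priority can partly replace a toll in a deterministic bottleneck.

Steering selfish users by controlling part of the traffic goes back to Korilis, Lazar and Orda~\cite{KLO}. Roughgarden~\cite{Rou} proved that a leader who controls a share $\alpha$ of the flow on parallel links can induce a cost within a factor $1/\alpha$ of the optimum. No bound in terms of $\alpha$ alone holds in general networks~\cite{BHS}. Bhaskar, Fleischer and Anshelevich~\cite{BFA} treat deterministic flows over time, with a leader who reduces capacities.

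Theorem~\ref{t:main} is a counterpart of Roughgarden's theorem for arrival times in a stochastic queue. With $\alpha=M/(M+\lambda)$, its factor is $2(1-\alpha)/\alpha$. The argument for parallel links does not apply here, because congestion carries over from one time to the next and the controlled customers overtake the others. We know of no earlier bound on the price of anarchy in the model of~\cite{KKW}.

\section{Model and preliminaries}\label{s:model}

A single server starts at time $0$ and serves everyone who arrives by time $T>0$. Service times $S,S_1,S_2,\dots$ are i.i.d.\ with a continuous distribution and a finite mean. The time unit is chosen so that $\E S=1$.

A \emph{schedule} $\cT$ consists of $M\ge2$ appointment times $0\le t_1\le\dots\le t_M\le T$. Walk-in customers arrive as a Poisson process whose intensity measure $\Lambda$, the \emph{profile}, has total mass $\lambda>0$. Thus $\Lambda/\lambda$ is their common arrival distribution. We put $N=M+\lambda$. The admissible arrival times are $(-\infty,T]$ if early arrivals are allowed and $[0,T]$ otherwise. All results hold in both cases.

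Each class is served in order of arrival, and scheduled customers have non-preemptive priority, also in ties and at time $0$. Simultaneous walk-in customers are ordered at random. Unlike~\cite{KKW}, we allow appointments to coincide. We use this only for a block at time $T$, which can be spread over an arbitrarily short interval with an arbitrarily small change in our bounds.

A deterministic schedule is called \emph{published}. A \emph{secret} schedule is drawn at random, independently of everything else, and walk-in customers know only its distribution. In either case, $W_\Lambda(t)$ denotes the expected wait of an additional walk-in customer who arrives at time $t$. We omit $\Lambda$ when it is clear.

\begin{definition}
A profile $\Lambda$ is an equilibrium with value $w$ if $W_\Lambda(t)\ge w$ for all admissible $t$, with equality for $\Lambda$-almost every $t$.
\end{definition}

A \emph{plan} is a pair $(\cT,\Lambda)$. Let $C$ be its expected total waiting time and $x$ its expected idle time in $[0,T]$. Its cost is
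\[
\Phi=C+\kappa x,\qquad \kappa\ge0 .
\]
This is the objective of~\cite{KKW} divided by $1-\gamma$, with $\kappa=\gamma/(1-\gamma)$. Let $\opt$ be the infimum of $\Phi$ over all plans. Let $\pub$ be the infimum, over published schedules, of the cost of the worst equilibrium. Define $\hid$ in the same way for secret schedules. Equilibria exist by Proposition~\ref{p:exist}, so $\opt\le\hid\le\pub$.

\begin{theorem}\label{t:main}
There is a constant $K$, depending only on $\kappa$, such that
\[
\frac{\pub}{\opt}\le
\begin{cases}
\max\{2\lambda/M,\ K\}, & \lambda\ge M,\\
K\,(M/\lambda)^2, & \lambda<M.
\end{cases}
\]
For each service distribution and each $q\ge2$, the supremum of $\hid/\opt$ over all $T$ and $M$, with $\lambda=qM$, is at least $2q$. Hence for $q\ge\max\{2,K/2\}$ the suprema of $\pub/\opt$ and of $\hid/\opt$ both equal $2q$.
\end{theorem}

\begin{theorem}\label{t:idle}
Let $\kappa>0$ and $\E S^2<\infty$. There is a constant $K$, depending only on $\kappa$ and the service distribution, such that $\pub/\opt\le\max\{2\lambda/M,K\}$ for all $T$, $M$ and $\lambda$.
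\end{theorem}

\begin{theorem}\label{t:exp}
Let $\kappa=0$ and let service be exponential. There is an absolute constant $K$ such that, for all $T$, $M$ and $\lambda$,
\[
\frac{\pub}{\opt}\le\max\Big\{\frac{2\lambda}{M},\ 1+\frac{M-1}{2\lambda},\ K\Big\},
\qquad
\frac{\hid}{\opt}\le\max\Big\{\frac{2\lambda}{M},\ K\Big\}.
\]
If $M$ and $\lambda$ are fixed and $T\to\infty$, then $\pub/\opt\to1+(M-1)/(2\lambda)$ and $\hid/\opt\to1$.
\end{theorem}

In the proofs, $K$ may change from line to line and has the dependence stated in the result being proved.

\paragraph{Workload.} Let $V(t)$ be the workload at time $t\ge0$, including arrivals at $t$. For a plan, put
\begin{equation}\label{e:B}
B=\E V(T)=N-T+x\in(0,N],\qquad b=(B-1)^+ .
\end{equation}
If service times are assigned in the order in which services begin, the starting epochs do not depend on who is selected. We may therefore compute $C$ as if all customers were served first-come, first-served (FCFS).

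\paragraph{The function $H$.} Let $\Xi$ be a compound Poisson process with rate $1$ and jumps distributed as $S$. For $n>0$ and $y\ge0$, define
\[
H(n,y)=\E\sup_{0\le v\le n}\Big(\Xi(v)-v-\frac{yv}{n}\Big).
\]
This is the expected workload left by a Poisson stream with mean size $n$, spread evenly over $n+y$ time units. The next lemma is proved in Appendix~\ref{a:H}.

\begin{lemma}\label{l:H}
\begin{itemize}
\item[(a)] $H(kn,y/j)\le6kj\,H(n,y)$ for all real $k,j\ge1$.
\item[(b)] $H(n,y)\ge1/18$ if $n\ge1$ and $y\le3n$.
\item[(c)] $H(n',0)\le\lceil n'/n\rceil H(n,0)$, and $H(n,0)=o(n)$ as $n\to\infty$.
\item[(d)] If $\E S^2<\infty$, then $H(n,y)\le K\min\{\sqrt n,\,n/y\}$, where $K$ depends only on $\E S^2$.
\end{itemize}
\end{lemma}

\section{Nash equilibrium}\label{s:nash}

In this section the schedule may be published or secret. Consider an additional walk-in customer who arrives at time $t$ and stands behind everyone who has arrived by then. Let $\sigma(t)$ be the start of her service, and let $\overline W(t)=\E\sigma(t)-t$. Then $W(t)\le\overline W(t)$, with equality unless $\Lambda$ has an atom at $t$. If $A(t,u]$ is the scheduled work arriving in $(t,u]$, then
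\begin{equation}\label{e:sigma}
\sigma(t)=\inf\{u\ge t:\ V(t)+A(t,u]\le u-t\},\qquad t\ge0 .
\end{equation}
Let $\pi(u)$ be the probability that the server is busy at time $u\ge0$, and put $\pi(u)=1$ for $u<0$. For every profile and all admissible $t<t'$,
\begin{equation}\label{e:fifo}
W(t')\ \ge\ \overline W(t)+\Lambda(t,t')+\tfrac12\Lambda\{t'\}-\int_t^{t'}\pi(u)\,du .
\end{equation}
To see this, consider the interval from $\sigma(t)$ to the start of service of a customer who arrives at $t'$ instead. It contains the services of all walk-in customers who arrive after $t$ and are ahead of her. It also contains all idle time in $(t,t')\cap[0,\infty)$. Taking expectations gives \eqref{e:fifo}.

\begin{proposition}\label{p:exist}
Every published or secret schedule has an equilibrium.
\end{proposition}

The proof is in Appendix~\ref{a:exist}. We do not need uniqueness.

\begin{lemma}\label{l:eq}
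Let $\Lambda$ be an equilibrium with value $w$.
\begin{itemize}
\item[(a)] $\Lambda$ has no atoms, except possibly at $0$ when early arrivals are excluded. Moreover, $\Lambda(-\infty,0]\le2w$.
\item[(b)] Under a published schedule, walk-in customers increase the expected wait of each scheduled customer by at most $2w$.
\item[(c)] If service is exponential, $\Lambda$ has density at most $w$ on $(0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $t'$ is an atom with admissible times to its left. Letting $t\uparrow t'$ in \eqref{e:fifo} gives $w\ge w+\Lambda\{t'\}/2$, a contradiction. With early arrivals, $W(t)\ge\Lambda(-\infty,t)$ for $t\le0$, so $\Lambda(-\infty,0]\le w$. Without them, an atom at $0$ satisfies $w=W(0)\ge\Lambda\{0\}/2$.

We will use the following consequence. If an interval in $(0,T]$ has positive mass, it contains points $u$ with $W(u)=w$ and with arbitrarily little of that mass to their right.

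(b) Let $U(t)$ be $V(t)$ minus the workload of the system without walk-in customers. Then $U$ increases only when a walk-in customer arrives. Appointment $j$ waits at most the workload she finds, so it suffices to show that $\E U(t_j)\le2w$. If $\Lambda(0,t_j]=0$, this follows from (a). Otherwise choose $u\in(0,t_j)$ as above. Then $\E U(t_j)\le\E V(u)+\Lambda(u,t_j]\le w+\Lambda(u,t_j]$, and the last term is arbitrarily small.

(c) Let $0<t<t'$ with $W(t')=w$. For $u\in(t,t')$, memorylessness and \eqref{e:fifo} give $\pi(u)\le W(u)\le w+t'-t$. A second use of \eqref{e:fifo} gives $\Lambda(t,t')\le(t'-t)(w+t'-t)$. Hence every interval of length $\eta$ in $(0,T]$ has mass at most $\eta(w+\eta)$, which proves the claim.
\end{proof}

The next lemma lets us bound an equilibrium without computing it. A related comparison, between two candidate equilibria, appears in \cite[Proposition~1]{KKW}.

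\begin{lemma}\label{l:comp}
Let $\Lambda'$ be any profile on $[0,T]$ such that $\overline W_{\Lambda'}\le w'$ on its closed support. Then every equilibrium for the same schedule has value $w\le w'$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the equilibrium and put $D(t)=\Lambda'(-\infty,t]-\Lambda(-\infty,t]$. By Lemma~\ref{l:eq}(a), $D$ is upper semicontinuous on $[0,T]$. Let $t$ maximise $D$ over the support of $\Lambda'$. At the last point of that support $D$ is nonnegative, so $D(t)\ge0$. Since $D(-\infty)=0$ and $D$ does not increase off the support, $t$ maximises $D$ over the whole line. Therefore
\[
\Lambda(u,t]\le\Lambda'(u,t]\qquad\text{for all }u\in[-\infty,t).
\]
Realise the walk-in work in $(u,t]$ as $\Xi(\Lambda(u,t])$ in one system and as $\Xi(\Lambda'(u,t])$ in the other, with the same scheduled customers. The workload $V(t)$ is an increasing function of these quantities, and by \eqref{e:sigma} so is $\sigma(t)$. Thus $w\le\overline W_\Lambda(t)\le\overline W_{\Lambda'}(t)\le w'$.
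\end{proof}

We call $\Lambda'$ a \emph{reference profile}.

\section{Scheduling with general service times}\label{s:general}

Write $Y_l=\sum_{i=1}^l(S_i-1)$, with $Y_0=0$.

\subsection{The cost of the planner}

\begin{lemma}\label{l:low}
Consider any plan, with $x$, $B$ and $b$ as in \eqref{e:B}.
\begin{itemize}
\item[(a)] $C\ge b^2/2$ and $C\ge\frac\lambda4H(\frac\lambda4,x)$. If $B\le\lambda/2$, then $C$ is at least the sum of these two bounds.
\item[(b)] With $h=\lfloor M/2\rfloor$, we have $C\ge h\,\E Y_l^+-lx$ for $1\le l\le h$.
\end{itemize}
\end{lemma}

\begin{proof}
Move early arrivals to time $0$. This does not increase $C$ and does not change $x$. Give the walk-in customers labels forming a Poisson process of rate $1$ on $[0,\lambda]$, and let label $u$ arrive at the $(u/\lambda)$-quantile $t(u)$ of $\Lambda/\lambda$. Serve FCFS, breaking ties with appointments first and then by label. Let $m(u)$ and $m_j$ be the expected workloads found by label $u$ and by appointment $j$. Then
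\begin{equation}\label{e:C}
C=\int_0^\lambda m(u)\,du+\sum_{j=1}^Mm_j .
\end{equation}

\emph{The last customers.} Define the \emph{position} of a label or an appointment as the expected number of customers ahead of it in the order of arrival. An appointment in position $p$ occupies $[p,p+1)$, and the labels fill the rest of $[0,N]$. The workload $V(T)$ is at most the workload found in position $p$ plus all work from that position onwards. The expected workload found in position $p$ is therefore at least $B-(N-p)$. Hence the customers in positions $p\ge N-B$ contribute at least
\[
\int_{N-b}^N\big(b-(N-p)\big)\,dp=b^2/2
\]
to \eqref{e:C}. If $B\le\lambda/2$, no label $u<\lambda/2$ is among them.

\emph{The first half of the labels.} Let $h=\lambda/4$, $u\in[h,2h]$ and $v\in[0,h]$. Label $u$ finds at least the work arriving between labels $u-v$ and $u$, minus $t(u)-t(u-v)$. By conservation of work, this difference has mean
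\[
m(u)-m(u-v)-\big(I(u)-I(u-v)\big),
\]
where $I(u)\in[0,x]$ is the expected idle time up to $t(u)$. Take the supremum over $v$, and use Jensen's inequality to replace the scheduled service times by their means. After cancelling $m(u)$ we obtain
\[
0\ \ge\ \E\sup_{0\le v\le h}\Big(\Xi(v)-v-m(u-v)-I(u)+I(u-v)\Big).
\]
Now average over $u\in[h,2h]$ and move the average inside the supremum. The average of $I(u)-I(u-v)$ is at most $xv/h$, and that of $m(u-v)$ is at most $h^{-1}\int_0^{2h}m$. It follows that $\int_0^{2h}m\ge hH(h,x)$. This proves (a).

For (b), apply the same argument with $h=\lfloor M/2\rfloor$ to appointments $j$ and $j-l$, where $h<j\le2h$ and $0\le l\le h$. This time replace the walk-in work by its mean. Averaging over $j$ gives $\sum_jm_j\ge h\,\E\max_{0\le l\le h}(Y_l-lx/h)$, which implies (b).
\end{proof}

\subsection{The schedules}

Let $\cT(s,k)$ be the schedule with $M-k$ appointments at times $0,s,\dots,(M-k-1)s$ and $k$ appointments at time $T$. As a reference profile, let label $u\in[0,\lambda]$ arrive at time $(M-k+u)s$. Apart from the final block, position $p$ then arrives at time $ps$.

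Let $s=1+y/N$ with $y\ge0$. Ignoring the block and the closing time, we claim that
\begin{equation}\label{e:ref}
\text{every position finds expected workload at most }H(N,y).
\end{equation}
Indeed, the workload is a convex function of each scheduled service time. For convex $\varphi$, the sequence $\E\varphi(S_1+\dots+S_n)$ is convex in $n$, so $\E\varphi(S)\le\E\varphi(\Xi(1))$ by Jensen's inequality. We may thus replace each scheduled service time by an independent copy of $\Xi(1)$. The resulting workload is distributed as the supremum of $\Xi(v)-sv$ over a subset of $[0,N]$, which proves \eqref{e:ref}. The same argument gives $\E\max_{l\le n}Y_l\le H(n,0)$.

If arrivals after $T$ are moved to $T$, no service starts later. Position $p$ then finds expected workload at most
\begin{equation}\label{e:trunc}
H(N,y)+(ps-T)^+ .
\end{equation}

\begin{proposition}\label{p:up}
Fix a plan, with $x$, $B$ and $b$ as in \eqref{e:B}, and write $H=H(N,x)$. There is a schedule $\cT(s,k)$ under which every equilibrium has cost at most
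\[
\theta\,\frac{b^2}{2}+KNH+\frac32\kappa x .
\]
Here $K$ depends only on $\kappa$, and $\theta=\max\{2\lambda/M,K\}$ if $M/2<B<N/4$, while $\theta=K$ otherwise.
\end{proposition}

\begin{proof}
Under any schedule the idle time is at most $T$. If $T\ge3N$, then $T\le\frac32(T-N)\le\frac32x$. Otherwise $x<3N$, and $T\le54NH$ by Lemma~\ref{l:H}(b). It remains to bound the total waiting time $C_e$ in equilibrium.

\textbf{Case 1: $x>2B$.} Here $T\ge N+x/2$. Take $s=1+x/(2N)$ and $k=0$. The reference profile fits in $[0,T]$ and comes after all appointments. By \eqref{e:ref} and Lemmas~\ref{l:comp} and~\ref{l:H}(a), $w\le H(N,x/2)\le12H$. Lemma~\ref{l:eq}(b) then gives $C_e\le\lambda w+M(12H+2w)\le36NH$.

In the remaining cases $x\le2B\le2N$. Hence $H\ge1/18$, so terms of order $N$ are absorbed in $KNH$. Note also that $B^2\le2b^2+2$.

\textbf{Case 2: $B\ge N/4$.} Under any schedule $w\le W(0)\le N$, and each appointment has expected wait at most $N$. Thus $C_e\le N^2\le16B^2$.

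For the next two cases, take $s=1+x/N$ and an integer $k$ with $B<k\le M$. The reference profile ends at time $(N-k)s\le N+x-k=T-(k-B)$. A customer in its support is overtaken by the block only if she finds workload at least $k-B$. By \eqref{e:ref}, Markov's inequality and Lemma~\ref{l:comp},
\[
w\le H+\frac{kH}{k-B}.
\]
Without walk-in customers, the appointments have total expected wait at most $MH+k^2/2$. By Lemma~\ref{l:eq}(b),
\begin{equation}\label{e:block}
C_e\le\frac{k^2}{2}+3NH+\frac{2NHk}{k-B}.
\end{equation}

\textbf{Case 3: $B\le M/2$.} With $k=\lceil2B\rceil$, \eqref{e:block} gives $C_e\le(2B+1)^2/2+7NH$.

From now on $M/2<B<N/4$, so that $M<N/2<\lambda$.

\textbf{Case 4: $b<M-128H$.} Take $k=M$. Then $k-B>128H-1\ge64H$. Since $N<2\lambda$ and $M^2<4B^2\le8(b^2+1)$, \eqref{e:block} gives
\[
C_e\le\frac{M^2}{2}+\frac{NM}{32}+3NH\le\Big(8+\frac\lambda M\Big)\frac{b^2+1}{2}+3NH .
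\]
This suffices, because $8+\lambda/M\le\max\{2\lambda/M,16\}$.

\textbf{Case 5: $b\ge M-128H$.} Take $\cT(1,0)$, which is feasible because $T\ge N-B>M$. Write $H_0=H(N,0)$. The reference profile truncated at $T$, together with \eqref{e:trunc} and Lemma~\ref{l:comp}, gives
\[
w\le H_0+(N-T)^+=H_0+(B-x)^+ .
\]
Lemma~\ref{l:eq}(b) is too weak here, so we use the priority rule directly. Let $i,\dots,j$ be the longest run of appointments that ends with $j$ and is served back to back. This run starts either at $t_i$ or at the end of a walk-in service that began before $t_i$. Number the service times in order of service, and let $n$ be the total number of customers, which is independent of them. Since $t_j-t_i=j-i$, appointment $j$ waits at most
\[
1+\max_{0\le l\le l'\le n}(Y_{l'}-Y_l)\le1+\max_{l\le n}Y_l+\max_{l\le n}(-Y_l).
\]
Given $n$, the last two maxima have the same mean, by time reversal and $\E Y_n=0$. That mean is at most $H(n,0)\le\lceil n/N\rceil H_0$. As $\E n=N$, each appointment has expected wait at most $1+4H_0$. Therefore
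\[
C_e\le\lambda(B-x)^++N+4NH_0 .
\]
By the definition of $H$ and Lemma~\ref{l:H}(a), $H_0\le x/16+H(N,x/16)\le x/16+96H$. Also $Nx/4\le\lambda x/2$, and $(B-x)^++x/2\le B$ because $x\le2B$. Hence
\[
C_e\le\lambda B+N+384NH\le\lambda b+KNH .
\]
Finally,
\[
\lambda b=\frac{2\lambda}{M}\cdot\frac{b^2}{2}+\frac{\lambda b(M-b)}{M}\le\frac{2\lambda}{M}\cdot\frac{b^2}{2}+128\lambda H .\qedhere
\]
\end{proof}

\subsection{The price of anarchy}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix a plan with cost $\Phi$ and apply Proposition~\ref{p:up}. By Lemma~\ref{l:H}(a),
\[
NH(N,x)\le96\Big(\frac N\lambda\Big)^2\cdot\frac\lambda4H\Big(\frac\lambda4,x\Big).
\]
If $M/2<B<N/4$, then $\lambda>M$ and $B<\lambda/2$. The two bounds in Lemma~\ref{l:low}(a) then add, and the equilibrium cost is at most $\max\{2\lambda/M,K\}\Phi$. Otherwise $\theta=K$, and the two bounds used separately give $K(N/\lambda)^2\Phi$. Taking the infimum over plans proves the upper bounds.

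For the lower bound, fix $q\ge2$ and $0<\delta<1/2$. Put $\lambda=qM$ and $T=(1-\delta)\lambda$, and let $M\to\infty$. The planner can let position $p$ arrive at time $\min\{p,T\}$. By \eqref{e:trunc} and Lemma~\ref{l:H}(c),
\[
\opt\le\tfrac12(N-T)^2+NH(N,0)+\kappa T=\tfrac12(1+\delta q)^2M^2+o(M^2).
\]
Now take any secret schedule and any equilibrium. If all its mass is at $0$, then $w\ge\lambda/2\ge M$. Otherwise, by Lemma~\ref{l:eq}(a), there is a time $t$ with $W(t)=w$ and $\Lambda(-\infty,t)\ge\lambda-1$. Let $X$ be the walk-in work arriving before $t$. If $X>T$, a customer arriving at $t$ starts after $T$, and hence after all appointments. Her start is then no earlier than $X$ plus the total scheduled work, so her wait exceeds the total scheduled work. By independence and the law of large numbers,
\[
w\ge M\,\PP\big(\Xi(\lambda-1)>T\big)=(1-o(1))M .
\]
Thus $\hid\ge(1-o(1))qM^2$, and $\liminf\hid/\opt\ge2q/(1+\delta q)^2$. Let $\delta\downarrow0$.
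\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:idle}]
By Theorem~\ref{t:main} we may assume $\lambda<M$. Then $\theta=K$ in Proposition~\ref{p:up}, and it suffices to show that $NH(N,x)\le K\Phi$ for every plan.

The service time is not constant, so the central limit theorem gives $c>0$ with $\E Y_l^+\ge c\sqrt l$ for all $l\ge1$. Let $h=\lfloor M/2\rfloor\ge M/3$. If $x\le cM/6$, then $l=\min\{h,\lfloor(ch/(2x))^2\rfloor\}$ is at least $1$, where $l=h$ if $x=0$. Lemma~\ref{l:low}(b) gives $C\ge ch\sqrt l/2$. Using Lemma~\ref{l:H}(d) in both ranges of $x$, we obtain
\begin{equation}\label{e:dich}
NH(N,x)\le
\begin{cases}
KC, & x\le cM/6,\\
KM, & x>cM/6,
\end{cases}
\end{equation}
with $K$ depending only on the service distribution. In the second case $M\le6x/c\le6\Phi/(c\kappa)$.
\end{proof}

\section{Published and secret schedules}\label{s:light}

Throughout this section service is exponential and $\kappa=0$. Let $r>0$ be the unique solution of
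\begin{equation}\label{e:r}
T+4=\frac\lambda r+2(M-1)\log\frac1r .
\end{equation}
Small $r$ corresponds to light traffic. The plan behind \eqref{e:r} admits walk-in customers at rate $r$ and keeps them at distance $\log(1/r)$ from the appointments, on both sides. Strategic customers keep that distance after a published appointment, but not before it.

\subsection{Two estimates}

\begin{lemma}\label{l:lightlow}
For all $T$, $M$ and $\lambda$, we have $\opt\ge\lambda r+(M-1)r^2$.
\end{lemma}

\begin{proof}
We use \eqref{e:C}. Follow the expected workload $m$ through time, passing through any atom of $\Lambda$ continuously, label by label. It jumps from $m_j$ to $m_j+1$ at appointment $j$. Elsewhere $dm=du-\pi\,dt$, where $u$ is the label, and $\pi\le m$ by memorylessness. Since $r^2/m\ge2r-m$,
\[
d(r^2\log m)\ge(2r-m)\,du-r^2\,dt .
\]
Integrate from appointment $j-1$ to appointment $j$, and let $\lambda_j$ be the walk-in mass between them. On this stretch $m$ is positive and starts at a value of at least $1$. Hence
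\begin{align*}
\int m\,du+m_j&\ge2r\lambda_j-r^2(t_j-t_{j-1})+m_j-r^2\log m_j\\
&\ge2r\lambda_j-r^2(t_j-t_{j-1})+r^2\big(1+2\log(1/r)\big),
\end{align*}
where we minimised over $m_j$.

Before the first appointment and after the last, replace $r^2\log m$ by $\int_0^m(2r-z)^+dz$. This function obeys the same differential inequality, since $(2r-m)^+m\le r^2$, and it takes values in $[0,2r^2]$. Adding all stretches gives
\[
C\ge2r\lambda-r^2(T+4)+(M-1)r^2\big(1+2\log(1/r)\big).
\]
By \eqref{e:r}, the right-hand side equals $\lambda r+(M-1)r^2$.
\end{proof}

Let $Q(t)$ be the number of customers present just before time $t$. We use two elementary facts. First, let $0<\rho<1$, let $Z$ be an integer-valued random variable with $\PP(Z\ge k)\le a\rho^k$ for all $k\ge1$, and let $\Pi$ be an independent Poisson variable with mean $h$. Then
\begin{equation}\label{e:decay}
\PP(Z-\Pi\ge k)\le a\rho^k\,\E\rho^{\Pi}=a\rho^ke^{-(1-\rho)h},\qquad k\ge1 .
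\end{equation}
Second, suppose that appointments are at least $d\ge2$ apart, and let $\omega$ be the remaining wait of a walk-in customer with $n\ge1$ customers ahead of her. At most $1+\omega/d$ appointments overtake her. Wald's identity gives $\E\omega\le n+1+\E\omega/d$, so
\begin{equation}\label{e:wald}
\E\omega\le\frac{n+1}{1-1/d}\le4n .
\end{equation}

\begin{lemma}\label{l:geo}
Let $0<\rho\le e^{-2}$ and $\ell(\rho)=\log(1/\rho)/(1-\rho)$. Consider a plan in which $\Lambda(-\infty,0]\le\rho$ and $\Lambda$ has density at most $\rho$ on $(0,T]$. Suppose that the appointments are at least $\ell(\rho)$ apart and that $\Lambda$ vanishes on the intervals $(t_j,t_j+\ell(\rho))$. Then every $t\in(0,T]$ outside these intervals satisfies
\begin{equation}\label{e:geo}
\PP(Q(t)\ge k)\le\rho^k,\qquad k\ge0 .
\end{equation}
If moreover there is no appointment in $[t,t+h)$, where $h>0$, then
\begin{equation}\label{e:geoW}
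\overline W(t)\le\frac{\rho}{1-\rho}\big(1+4e^{-(1-\rho)h}\big).
\end{equation}
\end{lemma}

\begin{proof}
The Poisson number of walk-in customers present at time $0$ satisfies the tail bound in \eqref{e:geo}. This bound is the stationary tail of the $M/M/1$ queue with load $\rho$, so by monotonicity it persists between appointments. An appointment multiplies the bound by $1/\rho$, and by \eqref{e:decay} it is restored $\ell(\rho)$ time units later.

For \eqref{e:geoW}, the work present at time $t$ has mean at most $\rho/(1-\rho)$. Overtaking adds to the wait only after time $t+h$. By \eqref{e:decay}, the mean number of customers still ahead at that time is at most $\rho e^{-(1-\rho)h}/(1-\rho)$. Now apply \eqref{e:wald}.
\end{proof}

In the rest of this section, put
\[
g=\log\frac1r,\qquad\beta=\frac{\lambda}{M-1},\qquad s=\frac{T}{M-1},\qquad\tau_j=(j-1)s .
\]
By \eqref{e:r}, $s\ge2g+\beta/r-4$. ``For small $r$'' means for $r$ below an absolute constant.

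\subsection{Published schedules}

\begin{proposition}\label{p:even}
For small $r$, every equilibrium of the evenly spaced schedule $t_j=\tau_j$ has cost at most $\big(\lambda+\frac{M-1}{2}\big)r+KNr^2$.
\end{proposition}

\begin{proof}
As a reference profile, spread mass $\beta$ uniformly over each interval $[\tau_j+g+1,\ \tau_{j+1}-g+5]$. Its density is at most $r$, and $\ell(r)\le g+1$. By \eqref{e:geoW} with $\rho=r$ and $h=g-5$, and by Lemma~\ref{l:comp},
\[
w\le r+Kr^2 .
\]
In particular $w<1$. The appointment at time $0$ makes $W(t)\ge1$ for $t\le0$, so the equilibrium has no mass there.

Let $p_j$ be the probability that a walk-in customer is in service when appointment $j$ arrives. We claim that $p_j\le w/2$. If $p_j>0$, choose $u<t_j$ with $W(u)=w$ and $\Lambda(u,t_j)\le\eta$. With probability at least $p_j-\eta$, the customer in service at $t_j$ is a walk-in customer who arrived before $u$. A customer arriving at $u$ then waits both for the rest of this service and for appointment $j$. Hence $w\ge2(p_j-\eta)$, and $\eta>0$ is arbitrary.

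Let $J_j$ be the number of customers for whom appointment $j$ has to wait. Her expected wait is $\E J_j$, and $J_1=0$. These customers and appointment $j$ are served consecutively. Let $\Pi$ be the number of potential service completions between $t_j$ and $t_{j+1}$, which is Poisson with mean $s$. If $J_j+1-\Pi\ge1$, then $J_{j+1}=J_j+1-\Pi$. Otherwise $J_{j+1}$ is $1$ or $0$, according to whether a walk-in customer is in service.

Suppose that $\PP(J_j\ge k)\le r^k$ for all $k$. Since $s\ge2g-4$, \eqref{e:decay} gives
\[
\PP(J_{j+1}\ge k)\le r^{k-1}e^{-(1-r)s}+\tfrac w2\mathbf 1_{\{k=1\}}\le e^5r^{k+1}+\tfrac w2\mathbf 1_{\{k=1\}},\qquad k\ge1 .
\]
For small $r$ this is again at most $r^k$, so by induction the display holds for every $j$. Summing over $k$ gives $\E J_j\le r/2+Kr^2$. Adding $\lambda w$ to the waits of appointments $2,\dots,M$ completes the proof.
\end{proof}

\begin{proposition}\label{p:publow}
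If $M$ and $\lambda$ are fixed and $T\to\infty$, then
\[
\pub\ge(1-o(1))\Big(\lambda+\frac{M-1}{2}\Big)\frac\lambda T .
\]
\end{proposition}

\begin{proof}
It suffices to consider sequences of schedules and equilibria with cost $O(1/T)$. Then $w=O(1/T)$. In the other direction, Lemma~\ref{l:eq}(a) and (c) give $w\ge\lambda/(T+2)$.

Appointment $j$ is still present at time $t\ge t_j$ with probability at least $e^{-(t-t_j)}$, and this is a lower bound on the expected wait of anyone who then arrives. Hence the appointments are at least $\log T-O(1)$ apart, and no walk-in customer arrives during the $\log(1/w)\ge\log T-O(1)$ time units after an appointment. Lemma~\ref{l:geo} therefore applies with $\rho=a/T$ for a sufficiently large constant $a$. It gives $\E(Q(t_j)-1)^+=O(T^{-2})$ for $j\ge2$.

Let $t\uparrow t_j$ in the inequality $w\le W(t)$, and use the first bound in \eqref{e:wald}. This yields
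\[
w\le(1+o(1))\Big(2\,\PP(Q(t_j)\ge1)+\E(Q(t_j)-1)^+\Big).
\]
Service is not preempted, so the expected wait of appointment $j\ge2$ is at least $\PP(Q(t_j)\ge1)\ge(\frac12-o(1))w$. Adding $\lambda w$ gives the result.
\end{proof}

\subsection{Secret schedules}

Let $a=6e^6$. For small $r$, let $\Delta$ have an atom of size $2ar$ at $g$, density $2ar$ on $(0,g)$, and its remaining mass at $0$. Then $\PP(\Delta=0)\ge1/2$. Consider the secret schedule
\begin{equation}\label{e:secret}
t_1=0,\qquad t_j=\tau_j-\Delta\quad(2\le j\le M).
\end{equation}
The small chance that the appointments have been moved forward deters walk-in customers from the whole interval $[\tau_j-g,\tau_j)$.

\begin{proposition}\label{p:secret}
For small $r$, every equilibrium of \eqref{e:secret} has cost at most $K(\lambda r+Mr^2)$. If $M$ and $\lambda$ are fixed and $T\to\infty$, the cost is at most $(1+o(1))\lambda r$.
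\end{proposition}

\begin{proof}
As a reference profile, spread mass $\beta$ uniformly over each interval $[\tau_j+g-5,\ \tau_{j+1}-g-1]$. Its density is at most $r$. With $\rho=e^6r$ we have $\ell(\rho)\le g-5$, so Lemma~\ref{l:geo} applies for every value of $\Delta$. By \eqref{e:geoW} and Lemma~\ref{l:comp}, $w\le5\rho/(1-\rho)\le ar$.

We now locate the equilibrium. Let $j\ge2$ and $t=\tau_j-g+z$ with $0\le z<g$. The wait $W(t)$ is at least the probability that appointment $j$ is present, so
\[
W(t)\ge2ar\,e^{-z}+2ar\int_0^ze^{-v}\,dv=2ar>w .
\]
For $j\ge1$ and $t\ge\tau_j$ we have $W(t)\ge\frac12e^{-(t-\tau_j)}$. This exceeds $w$ if $t-\tau_j<g'$, where $g'=\log(1/(2ar))\le g-6$. Also $W(t)\ge1$ for $t\le0$. Thus the equilibrium has no mass before time $g'$, and none on the intervals $[\tau_j-g,\tau_j+g')$. By Lemma~\ref{l:eq}(c), its density is at most $ar$ elsewhere.

Put $\rho'=2ear$, so that $\ell(\rho')\le g'$. For every value of $\Delta$, Lemma~\ref{l:geo} with parameter $\rho'$ applies to the equilibrium at time $\tau_j-g$. Nobody arrives between this time and appointment $j$. By \eqref{e:decay}, her expected wait given $\Delta$ is at most
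\[
\frac{\rho'}{1-\rho'}\,e^{-(1-\rho')(g-\Delta)}\le Kr\,e^{\Delta-g}.
\]
Since $\E e^{\Delta-g}\le r+4ar$, each appointment has expected wait at most $Kr^2$. The cost is therefore at most $\lambda w+KMr^2$, which proves the first claim.

For fixed $M$ and $\lambda$, \eqref{e:r} gives $r\sim\lambda/T$ and $g=o(s)$. Use instead the reference intervals $[\tau_j+2g,\ \tau_{j+1}-2g]$. The density is $(1+o(1))r$, and \eqref{e:geoW} with $h=g$ gives $w\le(1+o(1))r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
For the upper bounds we may assume $\lambda<M$, by Theorem~\ref{t:main}. Then $N\le4(M-1)$. Let $r_0<1$ be an absolute constant below which Propositions~\ref{p:even} and~\ref{p:secret} hold. If $r<r_0$, they give
\[
\pub\le\Big(1+\frac{M-1}{2\lambda}\Big)\lambda r+K(M-1)r^2,\qquad\hid\le K\big(\lambda r+(M-1)r^2\big),
\]
and both bounds follow from Lemma~\ref{l:lightlow}.

If $r\ge r_0$, then $T\le KM$ by \eqref{e:r}. By convexity, every plan then satisfies
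\[
C\ge\sum_{j=2}^Me^{-(t_j-t_{j-1})}\ge(M-1)e^{-T/(M-1)}\ge M/K .
\]
So $NH(N,x)\le KC$ in both cases of \eqref{e:dich}. Proposition~\ref{p:up} and Lemma~\ref{l:low}(a) give $\hid\le\pub\le K\opt$.

Finally, fix any $M$ and $\lambda$ and let $T\to\infty$, so that $r\sim\lambda/T$. By Lemma~\ref{l:lightlow} and Proposition~\ref{p:secret}, $\opt\sim\hid\sim\lambda^2/T$. By Propositions~\ref{p:even} and~\ref{p:publow}, $\pub\sim\big(\lambda+\frac{M-1}{2}\big)\lambda/T$.
\end{proof}

\section{Conclusion}\label{s:concl}

We have bounded the loss from strategic arrivals that remains once the appointments are well placed. For a given weight on idle time and a given ratio $\lambda/M$, the bound is uniform over horizons, population sizes and continuous service distributions with finite mean. The analysis identifies two sources of large loss.
\begin{itemize}
\item[(i)] When walk-in demand alone exceeds capacity, the last walk-in customer is likely to be served after every appointment. In equilibrium all the others wait as long as she does on average. This gives the factor $2\lambda/M$, which randomisation cannot improve.
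\item[(ii)] In light traffic with exponential service, walk-in customers use the time just before published appointments. If only waiting counts, this gives the factor $1+(M-1)/(2\lambda)$, which a secret schedule avoids.
\end{itemize}

The exact worst case for comparable $\lambda$ and $M$ remains open. For $\kappa=0$ and $\lambda\ll M$, the worst case over all service distributions has order between $M/\lambda$ and $(M/\lambda)^2$ under published schedules. We do not know the correct order, or whether secret schedules reduce it to a constant for every distribution.

\appendix

\section{Properties of the function $H$}\label{a:H}

\begin{proof}[Proof of Lemma~\ref{l:H}]
Let $X(v)=(1+y/n)v-\Xi(v)$. The supremum of $-X$ over $[0,kn]$, for an integer $k$, is at most a sum of $k$ copies of its supremum over $[0,n]$. This gives the first part of (c). The second part follows from the strong law of large numbers and the uniform integrability of $\Xi(n)/n$.

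Let $\zeta$ be an independent exponential time with mean $n$, and put $\widetilde H(n,y)=\E\sup_{v\le\zeta}(-X(v))$. Since $\PP(\zeta\ge n)=1/e$ and $\E\lceil\zeta/n\rceil\le2$,
\begin{equation}\label{e:HH}
H(n,y)/e\le\widetilde H(n,y)\le2H(n,y).
\end{equation}
The L\'evy process $X$ has no positive jumps, and
\[
\log\E e^{aX(1)}=ay/n+\psi(a),\qquad\psi(a)=\E(e^{-aS}-1+aS).
\]
For such a process, $\sup_{v\le\zeta}X(v)$ is exponentially distributed, with rate equal to the positive root $a$ of $ay/n+\psi(a)=1/n$ \cite[Chapter~VII, Corollary~2]{Ber}. By time reversal, $\widetilde H=\E\sup_{v\le\zeta}X(v)-\E X(\zeta)=1/a-y$. The equation for $a$ becomes
\begin{equation}\label{e:fix}
\widetilde H=n\,G(y+\widetilde H),\qquad G(z)=z\,\psi(1/z).
\end{equation}
On $(0,\infty)$, the function $(e^{-v}-1+v)/v$ increases and $(e^{-v}-1+v)/v^2$ decreases. Hence $G(z)$ decreases and $zG(z)$ increases.

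(a) Write $\widetilde H=\widetilde H(n,y)$. By these two monotonicity properties,
\[
kn\,G\big(y/j+kj\widetilde H\big)\le kn\,G\big((y+\widetilde H)/j\big)\le kjn\,G(y+\widetilde H)=kj\widetilde H .
\]
Since $G$ decreases, the solution of \eqref{e:fix} for the parameters $(kn,y/j)$ is at most $kj\widetilde H$. Now use \eqref{e:HH} and $2e<6$.

(b) By Jensen's inequality, $\psi(a)\ge e^{-a}-1+a\ge a^2/(2+a)$. So $G(z)\ge1/(2z+1)$, and \eqref{e:fix} gives $\widetilde H(2y+2\widetilde H+1)\ge n$. For $n\ge1$ and $y\le3n$, this forces $\widetilde H\ge1/9$.

(d) Here $G(z)\le\E S^2/(2z)$, so $\widetilde H(y+\widetilde H)\le n\,\E S^2/2$.
\end{proof}

\section{Existence of an equilibrium}\label{a:exist}

\begin{proof}[Proof of Proposition~\ref{p:exist}]
Let $L=2N$ if early arrivals are allowed, and $L=0$ otherwise. Let $\mathcal P$ be the set of profiles on $[-L,T]$ of the form $a\delta_0+f(t)\,dt$ with $0\le f\le2$, where we require $a=0$ if early arrivals are allowed. This set is nonempty, convex and weakly compact. Weak convergence in $\mathcal P$ implies convergence of $a$ and weak-$*$ convergence of $f$.

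\emph{Continuity.} For fixed $t$, we show that $W_\Lambda(t)$ is continuous in $\Lambda\in\mathcal P$. For $t\le0$ it is a continuous function of $\Lambda(-\infty,t]$. For $t>0$, couple a convergent sequence of profiles through their quantile functions, with common labels, service times and schedule. The arrival times converge almost surely, and so does $V(t)$. By \eqref{e:sigma}, $\sigma(t)$ is discontinuous in $V(t)$ only if a service completion coincides with an appointment after $t$. Given the arrival times, this requires a nonempty sum of service times to take one of finitely many values, which has probability zero. All waits are bounded by $L$ plus the total work, so dominated convergence applies.

\emph{A fixed point.} It follows that $\int W_\Lambda\,d\Lambda'$ is jointly continuous on $\mathcal P\times\mathcal P$. It is linear in $\Lambda'$. By the fixed-point theorem of Glicksberg~\cite{Gli}, a correspondence with closed graph and nonempty convex values, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. So some $\Lambda\in\mathcal P$ minimises $\Lambda'\mapsto\int W_\Lambda\,d\Lambda'$ over $\mathcal P$.

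Let $w$ be the $\Lambda$-essential supremum of $W=W_\Lambda$. Moving mass cannot lower the integral, so $f=2$ almost everywhere on $\{t\in[-L,T]:W(t)<w\}$. For the same reason, $W(0)\ge w$ when early arrivals are excluded. When they are allowed, $W\le2N$ on $[-N,0]$, and $f$ cannot equal $2$ throughout this interval. Thus $w\le2N\le W(t)$ for $t\le-L$.

\emph{The density constraint.} Suppose that $W(t')<w$ for some $t'\in(-L,T]$, and let $t_0=\sup\{t<t':W(t)\ge w\}\ge-L$. Then $f=2$ almost everywhere on $(t_0,t')$. Apply \eqref{e:fifo} at points $t\le t_0$ with $W(t)\ge w$, and let $t\to t_0$. This gives
\[
W(t')\ge w+2(t'-t_0)-(t'-t_0)\ge w,
\]
a contradiction. So $W\ge w$ at all admissible times, and $\Lambda$ is an equilibrium.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAH} M.~Armony, R.~Atar and H.~Honnappa. Asymptotically optimal appointment schedules with customer no-shows. arXiv:1708.05920, 2017.
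\bibitem{Ber} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BFA} U.~Bhaskar, L.~Fleischer and E.~Anshelevich. A Stackelberg strategy for routing flow over time. arXiv:1010.3034, 2010.
\bibitem{BHS} V.~Bonifaci, T.~Harks and G.~Sch\"afer. Stackelberg routing in arbitrary networks. \emph{Mathematics of Operations Research} 35, 2010.
\bibitem{Fos} M.~Fosgerau. How a fast lane may replace a congestion toll. \emph{Transportation Research Part B} 45, 2011.
\bibitem{GH} A.~Glazer and R.~Hassin. ?/M/1: On the equilibrium distribution of customer arrivals. \emph{European Journal of Operational Research} 13, 1983.
\bibitem{Gli} I.~L.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 1952.
\bibitem{Hajek} B.~Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{Journal of the ACM} 30, 1983.
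\bibitem{HK} R.~Hassin and Y.~Kleiner. Equilibrium and optimal arrival patterns to a server with opening and closing times. \emph{IIE Transactions} 43, 2011.
\bibitem{HR} M.~Haviv and L.~Ravner. A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems} 99, 2021.
\bibitem{JJS} R.~Jain, S.~Juneja and N.~Shimkin. The concert queueing game: to wait or to be late. \emph{Discrete Event Dynamic Systems} 21, 2011.
\bibitem{KKW} W.~Karunarathne, C.~M.~P.~Koopmans and J.~Wang. Strategic timing of arrivals to a queueing system with scheduled customers. arXiv:2502.20105, 2025.
\bibitem{KLO} Y.~A.~Korilis, A.~A.~Lazar and A.~Orda. Achieving network optima using Stackelberg routing strategies. \emph{IEEE/ACM Transactions on Networking} 5, 1997.
\bibitem{LJWX} N.~Liu, W.~van Jaarsveld, S.~Wang and G.~Xiao. Managing outpatient service with strategic walk-ins. \emph{Management Science} 69, 2023.
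\bibitem{Rou} T.~Roughgarden. Stackelberg scheduling strategies. \emph{SIAM Journal on Computing} 33, 2004.
\bibitem{TGO} F.~Tun\c{c}alp, E.~D.~G\"une\c{s} and E.~L.~\"Ormeci. Modeling strategic walk-in patients in appointment systems: equilibrium behavior and capacity allocation. \emph{European Journal of Operational Research} 313, 2024.
\bibitem{WLW} S.~Wang, N.~Liu and G.~Wan. Managing appointment-based services in the presence of walk-in customers. \emph{Management Science} 66, 2020.
\end{thebibliography}

\end{document}
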